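# Sharp Thresholds for Adaptive Clustering from Noisy Binary Feedback at Every List Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Ariu, Ok, Proutiere and Yun, each user answers one binary question about a list of $w$ out of $n$ items, and the noise depends on the unknown cluster and hardness of each item. We determine, to first order and for every $1\le w\le n$, how many users an adaptive algorithm needs in order to misclassify at most $s=o(n)$ items. The answer is $\log(n/(s+1))/D(w/n)$, where $D$ is the value of a deterministic scheduling problem. Below this threshold every algorithm fails with probability tending to one, even if it knows the model. Above it, a near-linear-time algorithm that learns the model succeeds. The total number of answers is the right measure of budget exactly when $w=o(n)$. Beyond a critical size $\beta_*n$, with $\beta_*<1$, longer lists bring no gain. For a single question we solve the scheduling problem explicitly, and show that fixed sampling proportions are strictly suboptimal for heterogeneous items when $0<w/n<\beta_*$. For a single symmetric question we also find the exact error exponent for every fixed $n$ and $w$.

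## 1 Introduction

A labeling system such as reCAPTCHA shows each visitor a grid of images and one question. Its designer wants to know how many visitors are needed, what to show them, and what a larger grid would buy.

Ariu, Ok, Proutiere and Yun [1] turned this into a clustering problem with items of unequal hardness. They proved lower bounds for uniform and adaptive selection, and an order-wise upper bound on the exponent scale for uniform selection. Their adaptive algorithm has no performance guarantee. With $T$ users and lists of size $w$, all their bounds depend on $T$ and $w$ only through $Tw$.

However, a list is more constrained than $w$ separate queries. Its items share one question, and each receives only one answer. If an item turns out to be doubtful late in the process, too few users may remain to settle it, however much room the lists have. We show that this deadline effect determines the optimal performance.

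### 1.1 Problem setting and feedback model

Each item $i\in[n]$ has a hidden cluster $\sigma(i)\in[K]$, $K\ge2$, and a hardness $h_i\in[1/2,1]$. Each user is given a list of at most $w$ distinct items and one question $\ell\in[L]$. Both may depend on earlier answers. Each listed item $i$ independently receives a positive answer with probability
$$x_{i\ell}=h_ip_{\sigma(i)\ell}+\bar h_i\bar p_{\sigma(i)\ell},\qquad \bar u:=1-u .$$
After $T$ users the algorithm outputs a partition. We write $\mathcal E$ for the number of misclassified items, minimized over relabelings of the clusters.

**Assumptions.** Let $r_k=(2p_{k\ell}-1)_\ell$, and let $\|\cdot\|$ be the $\ell_\infty$ norm. As in [1], there are positive constants $h_*,\rho_*,\eta$ such that:

- (A1) $2h_i-1\ge h_*$, and $\|cr_{k'}-r_k\|\ge\rho_*$ for all $k\ne k'$ and $c\ge0$;
- (A2) $\eta\le p_{k\ell}\le1-\eta$.

Except in Sections 3.2 and 4.2, the pairs $(\sigma(i),h_i)$ are i.i.d. Their law is arbitrary, provided each cluster has positive probability. This law and $K,L,p$ are fixed as $n\to\infty$.

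We call $x_i=(x_{i\ell})_\ell$ the *type* of item $i$. Let $\mu$ be its law and $\mathcal X\subset[\eta,1-\eta]^L$ the support of $\mu$. By (A1), types of different clusters are at distance at least $h_*\rho_*/2$. We call two such types *rivals*.

**Notation.** We put $\beta=w/n$ and $|y|=\sum_\ell y_\ell$. The Bernoulli divergence $\mathrm{KL}$, other scalar functions, and inequalities apply to vectors coordinatewise. The letter $C$ denotes model-dependent constants. "W.h.p." means with probability tending to one.

### 1.2 Main contributions

For $\lambda\in[0,1]$, let
$$I_\lambda(a,b)=-\log\big(a^\lambda b^{1-\lambda}+\bar a^\lambda\bar b^{1-\lambda}\big),\qquad G_\lambda(x;a,b)=\lambda\,\mathrm{KL}(x,a)+(1-\lambda)\,\mathrm{KL}(x,b).$$
For $z,y\in\mathbb R_+^L$, let
$$F_x(z,y)=\min_{\text{rivals }a,b\in\mathcal X}\ \max_{\lambda\in[0,1]}\ \big\{z\cdot G_\lambda(x;a,b)+y\cdot I_\lambda(a,b)\big\}.\tag{1}$$
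To interpret this, suppose an item has received $z_\ell$ answers to each question $\ell$, typical of type $x$, and $y_\ell$ more users will be asked question $\ell$. Then $F_x(z,y)$ is the best error exponent still within reach for this item.

**Definition.** A *$\beta$-schedule* consists of a deterministic nondecreasing path $A:[0,1]\to\mathbb R_+^L$ with $|A(t)|=t$, a random type $x$, and a random path $Z$ with $Z(0)=0$. Their increments over every interval must satisfy
$$0\le\Delta Z\le\Delta A,\qquad \mathbb E\,\Delta Z\le\beta\,\Delta A .$$
The path $A$ counts the questions asked, and $Z$ counts the answers received by a random item. Define
$$D(\beta)=\sup_{\beta\text{-schedules with }x\sim\mu}\ \operatorname{ess\,inf}\ \min_{0\le t\le1}F_x\big(Z(t),A(1)-A(t)\big).\tag{2}$$
We call the essential infimum in (2) the *value* of the schedule. For an integer $0\le s=o(n)$, put
$$\Lambda=\log\frac n{s+1},\qquad T^*=\frac{\Lambda}{D(w/n)} .$$

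**Fundamental limits.** For every sequence $w=w(n)$, any algorithm with at most $(1-\varepsilon)T^*$ users has $\mathcal E>s$ w.h.p. (Theorem 1). The main tool is an inequality showing that a shared question cannot be adapted to many doubtful items at once.

**Algorithms.** With $(1+\varepsilon)T^*$ users, an algorithm that knows neither $p$ nor $\mu$ achieves $\mathcal E\le s$ w.h.p. (Theorem 3 and Corollary 1). So $T^*$ is a sharp threshold. The case $s=0$ is exact recovery.

**The effect of the list size.** The number of answers needed, $wT^*$, is asymptotically minimal if and only if $w=o(n)$. The number of users needed stops decreasing at $w=\beta_*n$, where $\beta_*<1$ in every model (Proposition 1). For $L=1$ we compute $D$ and $\beta_*$, and show that a static allocation cannot replace the schedule in (2) (Proposition 2).

**A fixed number of items.** Suppose there is one symmetric question, answered correctly with probability at least $q>1/2$. Write $c(\lambda)=I_\lambda(q,\bar q)$. For every $n\ge2$ and $1\le w\le n$, the minimax exponent of $\mathbb P(\mathcal E>0)$ as $T\to\infty$ is
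$$E_{n,w}=\max_{0\le\lambda\le1/2}\min\Big\{c(\lambda),\ w\,c\Big(\frac{1-\lambda}n\Big)\Big\}.\tag{3}$$
It is attained by always listing the $w$ items with the closest votes (Theorems 2 and 4).

## 2 Related work

The model, and the normalization we use to identify clusters, come from [1]. The criterion of $s$ misclassified items follows Yun and Proutiere [2]. For binary tasks, Khetan and Oh [3] found the adaptive budget up to constants, in terms of a harmonic mean of task difficulties. Thresholding bandit algorithms [4, 5] take one sample per round and are optimal up to a constant in the exponent. The sharp bounds for noisy computation in [6] also count individual queries.

Two ingredients of our bounds are classical. For short lists, each item is served at Chernoff's sequential rate [7]. For complete lists, $D(1)$ equals the open-loop exponent of Nitinawarat, Atia and Veeravalli [8]. They show that adaptive questions can beat this exponent for a single item. Theorem 1 implies that this advantage does not lower the recovery threshold when all items share the question. Sampling several streams per round is studied in [9, 10], for a fixed number of streams and an expected stopping time.

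Giving extra samples only to rare atypical records is an idea of Yamamoto and Itoh [11], developed under length constraints by Lalitha and Javidi [12]. Replacing a per-round capacity by a constraint in expectation is in the spirit of Whittle [13]. Relabeling the most uncertain items is a known heuristic [14]. To our knowledge, the threshold given by (2) and the exponent (3) are new.

## 3 Information-theoretical limits

### 3.1 Many items

**Theorem 1.** Fix $\varepsilon\in(0,1)$, and let $1\le w\le n$ and $0\le s=o(n)$ be arbitrary sequences. If $T\le(1-\varepsilon)T^*$, then $\mathbb P(\mathcal E\le s)\to0$ for every algorithm, including those that know $p$ and $\mu$.

The theorem also covers random stopping times: the probability of stopping by time $(1-\varepsilon)T^*$ with $\mathcal E\le s$ tends to zero. We first describe $D$, and then give the proof.

**The divergence $D$ and its properties.** The vector $\nu_\lambda=a^\lambda b^{1-\lambda}e^{I_\lambda(a,b)}$ lies between $a$ and $b$, and
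$$G_\lambda(x;a,b)=I_\lambda(a,b)+\mathrm{KL}(x,\nu_\lambda).\tag{4}$$
Thus $I_\lambda=\min_\nu G_\lambda(\nu;a,b)$, and the minimax theorem gives
$$F_x(z,y)=\min_{\text{rivals }a,b}\ \min_{\nu\in[\eta,1-\eta]^L}\ \max_{c\in\{a,b\}}\big\{z\cdot\mathrm{KL}(x,c)+y\cdot\mathrm{KL}(\nu,c)\big\}.\tag{5}$$
The function $F_x$ is nondecreasing, positively homogeneous and Lipschitz in $(z,y)$. The quantity $F(0,y):=F_x(0,y)$ does not depend on $x$. For $x\in\mathcal X$,
$$F_x(z,y)\ge F(0,z+y),\qquad F_x(z,0)=\min_{b\text{ rival of }x}z\cdot\mathrm{KL}(x,b).\tag{6}$$
The inequality follows from (4). The identity holds because every rival pair contains a rival of $x$, and one may take $a=x$.

Define
$$I_*=\max_{|y|=1}F(0,y),\quad d(x)=\max_{|z|=1}F_x(z,0),\quad H=\int\frac{d\mu(x)}{d(x)},\quad \kappa=\max_{a,b\in\mathcal X,\,\ell}\mathrm{KL}(a_\ell,b_\ell).$$
Pinsker's inequality and (6) give $(h_*\rho_*)^2/(8L)\le I_*\le d(x)\le\kappa\le\log(1/\eta)$.

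**Proposition 1.** The function $D$ is nondecreasing, and for $0<\beta\le1$,
$$\frac H\beta+\frac1\kappa\ \le\ \frac1{D(\beta)}\ \le\ \frac H\beta+\frac{L+1}{I_*}.\tag{7}$$
Moreover $D(1)=I_*$, and $\beta_*:=\inf\{\beta:D(\beta)=I_*\}$ satisfies $\beta_*<1$ and $\beta_*\le1/(16\eta^2\bar\eta)$.

By (7), $wT^*\sim Hn\Lambda$ if and only if $w=o(n)$. The last bound tends to $1/2$ as $\eta\to1/2$. So when answers are very noisy, showing about half of the items is as good as showing all of them, whatever $K$, $L$ and the hardness law.

**Application to a single question.** If $L=1$, then (A1) forces $K=2$, with one cluster on each side of $1/2$. Let $a>1/2>b$ be the closest rivals. Abbreviate $I_\lambda=I_\lambda(a,b)$ and $G_\lambda(x)=G_\lambda(x;a,b)$, and let $\lambda_*$ maximize $I_\lambda$. For $0\le u\le1/I_*$, put
$$g_x(u)=\min_{\lambda\in[0,1]}\frac{1-uI_\lambda}{G_\lambda(x)},\qquad g(u)=\int g_x(u)\,d\mu(x),$$
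with $1/0=\infty$. In units of $\Lambda$, an item of type $x$ must already have $g_x(u)$ answers when $u$ users remain.

**Proposition 2.** For $L=1$,
$$\frac1{D(\beta)}=\max_{0\le u\le1/I_*}\Big\{u+\frac{g(u)}\beta\Big\},\qquad \beta_*=\int\frac{I_*}{G_{\lambda_*}(x)}\,d\mu(x).\tag{8}$$
Suppose that $\beta<\beta_*$ and some cluster has more than one type. Then the supremum in (2) over constant-rate schedules, $Z(t)=tZ(1)$, is strictly less than $D(\beta)$.

If instead $\mathcal X=\{q,\bar q\}$, then for every $\beta$,
$$D(\beta)=\max_{\lambda\in[0,1]}\min\{c(\lambda),\ \beta(1-\lambda)\kappa\}.\tag{9}$$

The propositions are proved in Appendices B and C.

**Three lemmas.** Fix an algorithm. By conditioning on its random seed, we may take it to be deterministic. For $0\le t\le T$, define:

- $N_i^t\in\mathbb N^L$, the numbers of answers about item $i$ given by the first $t$ users;
- $Y^t\in\mathbb N^L$, the numbers of times each question is put to users $t+1,\dots,T$;
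- $\pi_i^t$, the posterior law of $x_i$ after $t$ users.

For a prior $\pi$ and a deterministic $y\in\mathbb N^L$, let $e(\pi,y)$ be the Bayes error for the cluster of one item, given $y_\ell$ answers to each question $\ell$. Put $e_i^t=e(\pi_i^t,Y^t)$.

The vector $Y^t$ depends on future answers, so $e_i^t$ need not bound the error of item $i$. The first lemma shows that this dependence can save only logarithmically many items.

**Lemma 1.** For every $t$,
$$\mathbb E\exp\Big(\tfrac12\sum_ie_i^t-\mathcal E\Big)\le K!\,(T+1)^L .$$

*Proof.* Let every user after time $t$ answer her question for all $n$ items, with the answers off the list hidden from the algorithm. Draw these answers in advance: the $r$-th such user who is asked $\ell$ gives the answer $W_{i\ell r}$ about item $i$.

Let $\mathcal F_t$ be the history up to time $t$. Let $\mathcal G$ contain this history and all answers of users $t+1,\dots,T$, hidden or not. Given the types, the probability of either record is a product of one likelihood per item. Hence the types are independent given $\mathcal F_t$, and also given $\mathcal G$.

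Let $R_i(y)$ be one minus the largest posterior cluster probability obtained from $\pi_i^t$ and the answers $W_{i\ell r}$, $r\le y_\ell$. For deterministic $y$, the variables $R_i(y)$ are independent given $\mathcal F_t$, with means $e(\pi_i^t,y)$.

The output is $\mathcal G$-measurable. Given $\mathcal G$ and a fixed relabeling, items are therefore misclassified independently, with probabilities at least $R_i(Y^t)$. Summing over relabelings and using $1-1/e\ge1/2$,
$$\mathbb E[e^{-\mathcal E}\mid\mathcal G]\le K!\prod_i\big(1-\tfrac12R_i(Y^t)\big).$$
Now bound the term at the random $Y^t$ by the sum over its at most $(T+1)^L$ possible values. The expectation in the lemma is at most
$$K!\sum_y\mathbb E\prod_i\exp\big(\tfrac12e(\pi_i^t,y)\big)\big(1-\tfrac12R_i(y)\big).$$
Conditioning on $\mathcal F_t$ shows that each summand is at most $1$. ∎

Call item $i$ *$\delta$-regular* if, for all $\ell$ and $r$, the number of positives among its first $r$ answers to question $\ell$ is within $\delta(r+\Lambda)$ of $rx_{i\ell}$. By Hoeffding's inequality, for fixed $\delta$ an item is irregular with probability at most $2L\sum_{r\ge1}e^{-2\delta^2(r+2\Lambda)}=o(1)$.

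**Lemma 2.** For every small $\delta>0$ there is $c_\delta>0$ such that every $\delta$-regular item satisfies, for all $t$,
$$e_i^t\ge c_\delta\exp\big(-F_{x_i}(N_i^t,Y^t)-C\delta(|N_i^t|+|Y^t|+\Lambda)\big).$$

Definitions (1) and (2) apply to any law $\mu'$ of cluster-labeled vectors in $[\eta/2,1-\eta/2]^L$ that charges at least two labels. We write $D_{\mu'}$ for the resulting divergence. Vectors with different labels are declared to be at distance $1$.

**Lemma 3.** Let $\delta<1/2$. Consider a $\beta$-schedule in which $x$ has any law on $\mathcal X$, and suppose that
$$\min_tF_x\big(Z(t),A(1)-A(t)\big)\ge v\ge0$$
with probability at least $1-\delta$. Suppose that $\mu'$ is supported within distance $\delta$ of $\mathcal X$, and is within Prokhorov distance $\delta$ of the law of $x$. Then $D_{\mu'}(\beta)\ge v-C\delta/\beta$.

Lemmas 2 and 3 are proved in Appendix A.

**Proof of Theorem 1.** By adding users whose answers are ignored, we may take $T=\lfloor(1-\varepsilon)T^*\rfloor$. By (7), $T\le Cn\log n$. Lemma 1, Markov's inequality and a union bound over $t$ show that, with probability at least $1-1/n$,
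$$\sum_ie_i^t\le2\mathcal E+C\log n\quad\text{for all }t.$$
Fix a small $\delta>0$. W.h.p. we also have the following:

- at most $\delta n/2$ items are irregular;
- the empirical law of the types is within Prokhorov distance $\delta$ of $\mu$;
- $n^{-1}\sum_i1/d(x_i)\ge H-\delta$.

We show that, for large $n$, these events are incompatible with $\mathcal E\le s$. Suppose they hold together with it. Since $\log n\le\Lambda+s$,
$$\sum_ie_i^t\le C\Lambda(s+1)=C\Lambda ne^{-\Lambda}\quad\text{for all }t.\tag{10}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $\beta\ge\beta_0>0$.* Constants may now depend on $\beta_0$. We have $T=O(\Lambda)$. By (10), the number of items with $e_i^t>e^{-(1-\delta)\Lambda}$ for some $t$ is at most $C\Lambda^2e^{-\delta\Lambda}n=o(n)$. By Lemma 2, at least $(1-\delta)n$ items therefore satisfy
$$F_{x_i}(N_i^t,Y^t)\ge(1-C\delta)\Lambda\quad\text{for all }t.$$

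Freeze this realization and turn it into a schedule. Choose $i$ uniformly at random, set
$$x=x_i,\qquad A(t/T)=(Y^0-Y^t)/T,\qquad Z(t/T)=N_i^t/T,$$
and interpolate linearly. This is a $\beta$-schedule, because each list contains at most $\beta n$ distinct items. Interpolation changes $F$ by $O(1/T)$. Lemma 3 with $\mu'=\mu$ gives
$$D(\beta)\ge\frac\Lambda T-C\delta\ge\frac{D(\beta)}{1-\varepsilon}-C\delta .$$
Since $D(\beta)\ge D(\beta_0)>0$, this is false for small $\delta$.

*Case 2: $\beta\to0$.* Use (10) and Lemma 2 only at $t=T$, where $Y^T=0$. At least $(1-\delta)n$ items satisfy
$$|N_i^T|\,d(x_i)\ge F_{x_i}(N_i^T,0)\ge(1-C\delta)\Lambda-C\delta|N_i^T| .$$
Since $d\ge I_*$, summing over these items gives $Tw\ge n\Lambda(H-C\delta)$. But (7) gives $Tw\le(1-\varepsilon)n\Lambda(H+o(1))$. This is again a contradiction for small $\delta$. ∎

### 3.2 A fixed number of items

Fix $n\ge2$ and $w\le n$, and let $L=1$, $K=2$ and $p_{21}=\bar p_{11}$. Each item has a deterministic sign, and each answer about item $i$ equals this sign with some probability $q_i\ge q>1/2$. A cluster may be empty.

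Code a correct answer as $X=1$ and a wrong one as $X=-1$. Let $S_i$ be the sum of the coded answers about item $i$, and put $\gamma=\log(q/\bar q)$. For $0\le\theta\le1$,
$$\mathbb E\,e^{-\theta\gamma X}\le e^{-c(\theta)},\tag{11}$$
with equality if $q_i=q$. The function $c$ is strictly concave, $c(0)=0$, and $c(\theta)=c(1-\theta)$.

**Theorem 2.** Let all $q_i=q$, and fix any sign vector. For every algorithm, as $T\to\infty$,
$$\mathbb P(\mathcal E>0)\ge e^{-T(E_{n,w}+o(1))}$$
under that vector or under one of the $n$ vectors obtained from it by flipping one sign.

*Proof.* Write $E=E_{n,w}$. Let $P$ be the law of the record under the given vector, and $P^j$ its law when sign $j$ is flipped. Answers are coded relative to the given vector, so $dP^j/dP=e^{-\gamma S_j}$. No partition is correct under both $P$ and $P^j$.

If $w\,c(1/(2n))\ge c(1/2)$, then $E=c(1/2)$. The laws $P$ and $P^1$ differ in at most $T$ answers. The claim then follows from Chernoff's theorem [15]: the best test between them from $T$ answers has error exponent $c(1/2)$.

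Otherwise there is $\lambda\in(0,1/2)$ such that
$$E=c(\lambda)=w\,c(\lambda'),\qquad\lambda'=(1-\lambda)/n .$$
Define the tilted answer law $Q_\theta(X)=P(X)e^{-\theta\gamma X+c(\theta)}$. Its mean $v_\theta=c'(\theta)/\gamma$ is positive for $\theta<1/2$, and $v_{1-\theta}=-v_\theta$. Choose integers $N,u$ with
$$Nv_{\lambda'}=uv_\lambda+O(1),\qquad T\le nN/w+u\le T+O(1).$$

After time $T$, give the algorithm free answers until every item has at least $N$. Let $J$ be the last item to reach $N$ answers, with ties broken by index. This cannot happen before round $nN/w$, so $J$ has at most $N+u$ answers. Give it free answers until it has exactly $N+u$.

Define a law $Q$ on these completed records as follows:

- the first $N$ answers about each item have law $Q_{\lambda'}$;
- the next $u$ answers about $J$ have law $Q_{1-\lambda}$;
- all other answers have their law under $P$.

This is a valid sequential definition, because when an item needs its $(N+1)$-th answer it is already known whether it is $J$.

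By the law of large numbers, the following hold on an event of $Q$-probability $1-o(1)$:
$$S_J=Nv_{\lambda'}-uv_\lambda+o(T)=o(T),$$
$$\log\frac{dP}{dQ}=nN\big(\lambda'\gamma v_{\lambda'}-c(\lambda')\big)-u\big((1-\lambda)\gamma v_\lambda+c(\lambda)\big)+o(T)=-TE+o(T).$$
The terms containing $\gamma$ cancel because $n\lambda'=1-\lambda$. On this event, both $dP/dQ$ and $dP^J/dQ$ are at least $e^{-TE-o(T)}$, and the output is wrong under one of the two hypotheses. Hence
$$P(\mathcal E>0)+\sum_jP^j(\mathcal E>0)\ge e^{-TE-o(T)}.\qquad∎$$

## 4 Algorithms

### 4.1 Many items

The algorithm estimates the population from a few items and computes a schedule for it. Each item follows the schedule while its answers look typical. When they stop looking typical, it is flagged and shown to almost all remaining users. Flagged items are rare, so they take up little room.

**Algorithm 1.** *Input:* $K,T,w$. Replace $T$ by $\min(T,\lceil\log^2n\rceil)$, and set $m=\lceil\sqrt T\rceil$ and $M=\lceil\log T\rceil$.

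1. **Estimation.** Collect $m$ answers for each item and question, using $T_1=mL\lceil n/w\rceil$ users. Let $\hat q_i$ be the vector of empirical frequencies of item $i$. Call the first $m$ items *pilots*. Cluster their vectors $(2\hat q_i-1)/\|2\hat q_i-1\|$ by farthest-first traversal with $K$ centers [16]. Let $\hat\mu$ be the empirical law of the labeled pilot vectors $\hat q_i$. Let $\hat{\mathcal X}$ be its support, and $\hat F$ the corresponding function (1).

2. **Planning.** A *discrete schedule* consists of vectors $A_1,\dots,A_M\in\mathbb N^L$ with $|A_j|\le M+L$, and a random $(x,Z_1,\dots,Z_M)$ with $x\sim\hat\mu$, $Z_j\in\mathbb N^L$, $Z_j\le A_j$ and $\mathbb EZ_j\le\beta A_j$. Choose one that maximizes
$$\hat v=M^{-2}\operatorname{ess\,inf}\min_{0\le j\le M}\hat F_x\Big(\sum_{k\le j}Z_k,\sum_{k>j}A_k\Big).$$

3. **Assignment.** Partition $[0,1]^L$ into cubes of side $M^{-2}$. Flag the pilots, and flag every item whose $\hat q_i$ lies in a cube that misses $\hat{\mathcal X}$. Each other item independently draws $(\hat x_i,Z_{i1},\dots,Z_{iM})$ from the schedule, conditioned on $x$ lying in the cube of $\hat q_i$.

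4. **Execution.** Put $V=\lfloor(T-T_1)/(M(M+1)(M+L))\rfloor$ and $U=MV$. In each epoch $j=1,\dots,M$:
   - Put each question $\ell$ to $(M+1)VA_{j\ell}$ users.
   - An unflagged item requests $UZ_{ij\ell}$ answers from them, and a flagged item requests $UA_{j\ell}$.
   - Deal the requests to these users cyclically, item after item [17]. Abort if a list exceeds size $w$.
   - At the end of the epoch, permanently flag every unflagged item whose number of positives in this epoch, for some $\ell$, differs from $UZ_{ij\ell}\hat x_{i\ell}$ by more than $U$.

5. **Output.** Give each item the label of the vector of $\hat{\mathcal X}$ that maximizes the likelihood of its answers from stage 4.

If the algorithm aborts or a step is undefined, the output is arbitrary. At most $T$ users are used. No list contains an item twice, since no request exceeds the number of users it is dealt to.

**Theorem 3.** Fix $\beta_0,\varepsilon>0$. If $n,T\to\infty$ and $w\ge\beta_0n$, then w.h.p. Algorithm 1 achieves
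$$\mathcal E\le n\exp\big(-T(D(w/n)-\varepsilon)\big).$$

Stage 2 can be solved by enumerating $(A_j)_j$ and the possible values of $\hat v$, and checking feasibility by linear programming. As $M=O(\log\log n)$, this takes time $m^{O(1)}e^{O(M\log M)}=n^{o(1)}$. The total running time is $n\,\mathrm{polylog}\,n$.

**Corollary 1.** For every $\varepsilon>0$ there is an algorithm, depending on the model only through $K,L,\eta,h_*,\rho_*$, with the following property. For all sequences $1\le w\le n$ and $0\le s=o(n)$, if $T\ge(1+\varepsilon)T^*$, then $\mathcal E\le s$ w.h.p.

*Proof.* Using the bounds on $\kappa$ and $I_*$ from Section 3.1, choose $\beta_0\le1/2$ with $2\beta_0(L+1)\kappa/I_*\le\varepsilon/2$. If $w\ge\beta_0n$, Theorem 3 gives $\mathcal E<ne^{-\Lambda}=s+1$.

Otherwise, let groups of $k=\lceil\beta_0n/w\rceil$ users simulate one user with list fraction $\beta'=k\beta\in[\beta_0,2\beta_0]$. By (7) and $H\ge1/\kappa$,
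$$\frac k{D(\beta')}\le\frac H\beta\Big(1+\frac{2\beta_0(L+1)\kappa}{I_*}\Big)\le\frac{1+\varepsilon/2}{D(\beta)} .$$
So the $\lfloor T/k\rfloor$ simulated users exceed $\Lambda/D(\beta')$ by a fixed factor greater than one, and Theorem 3 applies again. ∎

**Proof of Theorem 3.** We may assume $\varepsilon<D(\beta_0)$. At $T=\lceil\log^2n\rceil$ the bound then already gives $\mathcal E=0$, so truncating $T$ is harmless. Note that $UM^2=(1-o(1))T$ and $UM=o(T)$.

*Step 1. The schedule is nearly optimal.* By Hoeffding's inequality,
$$\mathbb P(\|\hat q_i-x_i\|>M^{-2})\le2Le^{-2m/M^4}.\tag{12}$$
So w.h.p. every normalized pilot vector is within $o(1)$ of $r_{\sigma(i)}/\|r_{\sigma(i)}\|$. These $K$ directions are distinct by (A1), and w.h.p. all occur among the pilots. Farthest-first traversal then labels the pilots correctly, up to a permutation that we take to be the identity.

Consequently, for some deterministic $\delta_n\to0$, w.h.p.:

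- (a) $\hat{\mathcal X}$ and $\mathcal X$ are within Hausdorff distance $\delta_n$;
- (b) $\hat\mu$ and $\mu$ are within Prokhorov distance $\delta_n$;
- (c) $\sum_{\text{cubes }B}|\hat\mu(B)-\mathbb P(\hat q_n\in B)|\le M^{-2}$.

Statements (a) and (b) follow from (12) and the convergence of an i.i.d. sample on a compact support. For (c), the $\hat q_i$ are i.i.d., so the sum has expectation at most $\sqrt{M^{2L}/m}=o(M^{-2})$. From now on we condition on such pilots.

Lemma 3 gives $D_{\hat\mu}(\beta)\ge D(\beta)-o(1)$. Take a nearly optimal schedule for $\hat\mu$. On each interval $[(j-1)/M,j/M]$, set $A_j=\lceil M^2\Delta A\rceil$ and $Z_j=\lfloor M^2\Delta Z\rfloor$. This is a discrete schedule, and rounding costs $O(1/M)$ in value. Hence
$$\hat v\ge D(\beta)-o(1).\tag{13}$$

*Step 2. The lists do not overflow.* Consider the ideal execution in which all requests are served. In it, the non-pilot items evolve independently.

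If $\|\hat q_i-x_i\|\le M^{-2}$, then $\|\hat x_i-x_i\|\le2M^{-2}$. The expected number of positives in an epoch then differs from its nominal value by at most $2U(M+L)/M^2\le U/2$. By Hoeffding's inequality, such an item is flagged during stage 4 with probability at most $2LMe^{-U/(2(M+L))}$. Together with (12) and (c), this shows that a non-pilot item is ever flagged with probability at most $2M^{-2}$.

Fix $(j,\ell)$ with $A_{j\ell}>0$. The request of a non-pilot item, divided by $UA_{j\ell}$, lies in $[0,1]$. By (c) and the preceding bound, its mean is at most $\beta+3M^{-2}$. Apply Hoeffding's inequality across items and add the $m\le nM^{-2}$ pilots. W.h.p., for all $(j,\ell)$, the total request is at most
$$n(\beta+5M^{-2})UA_{j\ell}\le w(M+1)VA_{j\ell}.$$
On this event, the real and ideal executions coincide.

*Step 3. The error probability of one item.* Condition also on all types and on stages 1–3. Fix an item $i$. Let $P_c(\omega)$ be the probability of its ideal stage-4 record $\omega$ when its response vector is $c$.

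By (a), some $a\in\hat{\mathcal X}$ has the correct label and lies within $\delta_n$ of $x_i$. A record has at most $T$ answers, so $P_{x_i}\le e^{C\delta_nT}P_a$. If the item is misclassified, then $P_b(\omega)\ge P_a(\omega)$ for some $b\in\hat{\mathcal X}$ with a different label. In that case $P_a(\omega)\le P_a(\omega)^\lambda P_b(\omega)^{1-\lambda}$ for every $\lambda\in[0,1]$.

For $0\le j\le M$, let $\Omega_j$ be the set of records that pass exactly $j$ end-of-epoch checks. An item flagged in stage 3 has $j=0$. We sum $P_a^\lambda P_b^{1-\lambda}$ over $\Omega_j$, splitting the record into three parts.

- In epochs $1,\dots,j$, the checks imply
$$\log(P_c/P_{\hat x_i})=-U\sum_{k\le j}Z_{ik}\cdot\mathrm{KL}(\hat x_i,c)+O(UM),\qquad c\in\{a,b\}.$$
The $P_{\hat x_i}$-probabilities of these prefixes sum to at most $1$.
- Epoch $j+1$ contributes a factor at most $1$, by Hölder's inequality.
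- In every later epoch $k$ the item is flagged, which contributes $\exp(-UA_k\cdot I_\lambda(a,b))$.

Inserting the missing factor $\exp(-UA_{j+1}\cdot I_\lambda)$ costs $e^{O(UM)}$. Thus
$$\sum_{\omega\in\Omega_j}P_a^\lambda P_b^{1-\lambda}\le\exp\Big(-U\sum_{k\le j}Z_{ik}\cdot G_\lambda(\hat x_i;a,b)-U\sum_{k>j}A_k\cdot I_\lambda(a,b)+O(UM)\Big).$$
For the best $\lambda$, the right side is at most $\exp(-UM^2\hat v+o(T))$.

Sum over the at most $m(M+1)$ pairs $(b,j)$ and use (13). Uniformly in $i$, the ideal error probability is at most $e^{-T(D(\beta)-o(1))}$. Markov's inequality and Step 2 complete the proof. ∎

### 4.2 A fixed number of items

We return to the setting of Section 3.2. The *margin* $|S_i|$ of an item is the absolute difference between its positive and negative votes, so it is observable.

**Algorithm 2.** Show each user the $w$ items of smallest margin, breaking ties arbitrarily. Output the majority votes.

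This rule uses neither $T$ nor the accuracies.

**Theorem 4.** If all $q_i\ge q$, then for all $n\ge2$, $1\le w\le n$ and $T$, Algorithm 2 satisfies
$$\mathbb P(\mathcal E>0)\le2n\,\frac q{\bar q}\,(T+1)\,e^{-TE_{n,w}} .$$

With Theorem 2, this proves that (3) is the minimax exponent. In particular $E_{n,1}=c(1/(n+1))$. Since $c'(0)=\mathrm{KL}(q,\bar q)$, the exponent (3) converges to (9) as $n\to\infty$ with $w/n\to\beta$.

*Proof.* *Step 1. Unlisted items have nearly maximal margin.* Suppose $w<n$, and let $k_t$ be the $(w+1)$-th smallest margin after $t$ users. The $n-w$ unlisted items keep their margins, so $k_t$ is nondecreasing. An item listed at time $t$ ends that round with margin at most $k_{t-1}+1$. By induction, all margins after round $t$ are at most $k_{t-1}+1$.

If item 1 is unlisted at time $t$, its margin is at least $k_{t-1}$. Hence the event
$$B_t=\Big\{\max_j|S_j(t)|\le|S_1(t)|+1\Big\}$$
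occurs. The event $B_0$ always occurs.

*Step 2. Decomposition at the last unlisted round.* Let $\lambda$ attain the maximum in (3), and put $\lambda'=(1-\lambda)/n$ and $E=E_{n,w}$. Each round gives $w$ answers. So (11) shows that, for any $\theta_j\in\{\lambda',1-\lambda'\}$,
$$\mathbb E\exp\Big(-\gamma\sum_j\theta_jS_j(t)\Big)\le e^{-wt\,c(\lambda')}\le e^{-tE}.\tag{14}$$

Draw the answers about item 1 in advance. Suppose $S_1(T)\le0$, and let $t$ be the last round in which item 1 is unlisted, or $t=0$ if there is none. Then $B_t$ occurs, and the next $T-t$ answers about item 1 sum to at most $-S_1(t)$. For fixed $t$, by (11), the latter event has conditional probability at most
$$e^{-\theta\gamma S_1(t)}e^{-(T-t)E},\qquad\theta\in\{\lambda,1-\lambda\}.$$

If $S_1(t)=k\ge0$, take $\theta=1-\lambda=n\lambda'$. On $B_t$,
$$e^{-n\lambda'\gamma k}\le e^\gamma\exp\Big(-\gamma\lambda'\sum_jS_j(t)\Big).$$
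If $S_1(t)=-k<0$, take $\theta=\lambda=1-n\lambda'$. On $B_t$,
$$e^{(1-n\lambda')\gamma k}\le e^\gamma\exp\Big(-\gamma(1-\lambda')S_1(t)-\gamma\lambda'\sum_{j\ne1}S_j(t)\Big).$$
By (14), each case contributes at most $e^\gamma e^{-TE}$. Sum over the two cases, the $T+1$ values of $t$, and the $n$ items. ∎

## 5 Numerical examples

The following values are evaluations of the formulas above.

**Homogeneous items.** Take one symmetric question with $q=0.8$. By (9), exact recovery requires:

| List size | Users | Answers $wT^*$ |
|---|---|---|
| $w=o(n)$ | $1.20\,(n/w)\log n$ | $1.20\,n\log n$ |
| $w=n/4$ | $6.31\log n$ | $1.58\,n\log n$ |
| $w\ge0.54\,n$ | $4.48\log n$ | $4.48\,w\log n$ |

**Heterogeneous items.** In Model 2 of [1], hardness is uniform on $[0.55,1]$. Its two questions are mirror images, so they act as one. Formula (8) gives $\beta_*<0.08$. Showing each user a well-chosen 8% of the items therefore has the same threshold as showing all of them.

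**A $3\times3$ grid.** For $w=9$ and $q=0.8$, formula (3) gives $E_{16,9}=c(1/2)>E_{17,9}$. Sixteen images can thus be labeled with the same error exponent as one image shown to every user, and seventeen cannot.

## 6 Conclusion

The scheduling problem (2) gives the number of users needed for adaptive clustering from binary feedback, at every list size and at every accuracy up to exact recovery. Not knowing the model costs nothing to first order.

The general threshold assumes that $K$ and $L$ are fixed and that types are i.i.d., and it concerns success with high probability. For $L>1$, $D$ is given by a variational formula rather than a closed form. The exact exponent for fixed $n$ with several questions remains open here, since the logarithmic loss in Lemma 1 is not negligible in that regime.

## Appendix A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Write $x,N,Y$ for $x_i,N_i^t,Y^t$, and put $R=|N|+|Y|+\Lambda$. Let $\mathcal L(c)$ be the likelihood, under type $c$, of the answers received so far. Regularity gives
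$$\big|\log(\mathcal L(c)/\mathcal L(x))+N\cdot\mathrm{KL}(x,c)\big|\le C\delta R\qquad(c\in\mathcal X).$$
In particular $\int\mathcal L\,d\mu\le\mathcal L(x)e^{C\delta R}$. By compactness, all $\delta$-balls centered in $\mathcal X$ have $\mu$-mass at least some $m_\delta>0$.

Let $(a,b,\nu)$ attain (5), and let $\omega$ be a record of $Y$ further answers. For $c\in\{a,b\}$, restrict the posterior to the $\delta$-ball around $c$. This shows that the joint probability of $\omega$ and of the cluster of $c$ is at least
$$m_\delta\,e^{-C\delta R-N\cdot\mathrm{KL}(x,c)}P_c(\omega),$$
where $P_c$ is the product law of $\omega$ under $c$. The Bayes error is at least the sum over $\omega$ of the smaller of these two quantities.

By Chebyshev's inequality, on a set of $P_\nu$-probability at least $1/2$, both choices of $c$ satisfy
$$P_c(\omega)\ge P_\nu(\omega)\exp\big(-Y\cdot\mathrm{KL}(\nu,c)-C\sqrt{|Y|}\big).$$
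Sum over this set and use $\sqrt{|Y|}\le\delta|Y|+1/\delta$. ∎

**Proof of Lemma 3.** By Strassen's theorem [18], we can couple $x$ with $x'\sim\mu'$ so that their distance exceeds $\delta$ with probability at most $\delta$. Call an outcome *bad* if this happens or if the assumed bound on $F$ fails. Bad outcomes have probability at most $2\delta$. On them, replace $Z$ by $A$.

Let $F'$ be the function (1) for $\mu'$. Every rival pair of $\mu'$ is within $\delta$ of a rival pair of $\mu$, and $|Z(t)|+|A(1)-A(t)|\le1$. Hence $F'_{x'}\ge v-C\delta$ along the path on good outcomes. On bad outcomes, (4) gives
$$F'_{x'}\big(A(t),A(1)-A(t)\big)\ge F'(0,A(1))\ge v-C\delta,$$
where the last step uses the hypothesis at $t=0$.

The modified path satisfies $\mathbb E\Delta Z\le(\beta+2\delta)\Delta A$. Multiplying it by $\beta/(\beta+2\delta)$ gives a $\beta$-schedule. By monotonicity and homogeneity, its value is at least $(v-C\delta)\beta/(\beta+2\delta)$. Since $v\le I_*$, the claim follows. ∎

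## Appendix B. Proof of Proposition 1

Monotonicity is clear, and $t=0$ in (2) gives $D\le I_*$. By homogeneity, $1/D(\beta)$ is the infimum of the durations $\tau$ of schedules on $[0,\tau]$ along which $F\ge1$ almost surely. Any such duration satisfies $\tau\ge1/I_*\ge1/\kappa$. Let $y^*$ attain $I_*$.

**Lower bound in (7).** Take $t>\tau-1/\kappa$ and put $y=A(\tau)-A(t)$. For any rival $b$ of $x$, use the pair $(x,b)$ and $\nu=b$ in (5):
$$1\le\max\{y\cdot\mathrm{KL}(b,x),\ Z(t)\cdot\mathrm{KL}(x,b)\}.$$
The first term is less than $1$. Hence $F_x(Z(t),0)\ge1$ by (6), and so $|Z(t)|\ge1/d(x)$. Taking expectations gives $\beta t\ge H$. Now let $t\downarrow\tau-1/\kappa$.

**Upper bound in (7).** Choose $z(x)$ measurably with $|z(x)|=1/d(x)\le1/I_*$ and $F_x(z(x),0)=1$. Use two phases.

- In the first, each $A_\ell$ grows linearly to $\mathbb Ez_\ell(x)/\beta+1/I_*$, and $Z$ grows linearly to $z(x)$.
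- In the second, $A$ grows by $y^*/I_*$ and $Z$ stays constant.

This is a $\beta$-schedule of duration $H/\beta+(L+1)/I_*$. In the first phase $F\ge F(0,y^*/I_*)=1$. In the second, $F\ge F_x(z(x),0)=1$.

**Saturation.** Consider the compact set of $(x,a,b,\lambda)$ such that $x\in\mathcal X$, the types $a,b$ are rivals, and $\lambda$ maximizes $y^*\cdot I_\lambda(a,b)$. Let $\Gamma$ be the minimum of $y^*\cdot G_\lambda(x;a,b)$ on this set. The schedule $A(t)=ty^*$, $Z=\beta A$ has value at least $\min(\beta\Gamma,I_*)$. Hence $D(\beta)=I_*$ whenever $\beta\ge I_*/\Gamma$.

By (4), $\Gamma\ge I_*$. Suppose equality holds at $(x,a,b,\lambda)$. Then $x=\nu_\lambda$ on the support of $y^*$, and $\lambda\in(0,1)$. Since $\partial_\lambda I_\lambda=\mathrm{KL}(\nu_\lambda,a)-\mathrm{KL}(\nu_\lambda,b)$, the first-order condition gives
$$y^*\cdot\mathrm{KL}(x,a)=y^*\cdot\mathrm{KL}(x,b)=I_* .$$
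One of $a,b$, say $b$, is a rival of $x$. By (4), $y^*\cdot I_\theta(x,b)\le(1-\theta)I_*$, and the left side vanishes at $\theta=0$. Its maximum over $\theta$ is therefore less than $I_*$, contradicting $F(0,y^*)=I_*$. So $\Gamma>I_*$ and $\beta_*<1$.

For the explicit bound, use
$$2(u-v)^2\le\mathrm{KL}(u,v)\le\frac{(u-v)^2}{2\eta\bar\eta}\qquad(u,v\in[\eta,\bar\eta]).$$
With $\Delta(a,b)=y^*\cdot(a-b)^2$, minimizing $G_\lambda(\nu;a,b)$ over $\nu$ gives
$$2\lambda\bar\lambda\,\Delta(a,b)\le y^*\cdot I_\lambda(a,b)\le\frac{\lambda\bar\lambda}{2\eta\bar\eta}\Delta(a,b).$$
Comparison with $\lambda=1/2$ shows that every maximizer lies in $[\eta,\bar\eta]$. For a rival $b$ of $x$, the same bounds give $y^*\cdot\mathrm{KL}(x,b)\ge2\Delta(x,b)\ge16\eta\bar\eta I_*$. Thus $\Gamma\ge16\eta^2\bar\eta I_*$. ∎

## Appendix C. Proof of Proposition 2

The expression in braces in (5) is convex in $c$, so the closest rivals $a,b$ attain the minimum. Hence, for $u\le1/I_*$,
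$$F_x(z,u)\ge1\iff z\ge g_x(u).$$
By (4), $g_x$ is a minimum of affine functions with slopes in $[-1,0]$. So it is concave, nonincreasing and 1-Lipschitz. Also $g_x(1/I_*)=0$.

**The value.** A schedule of duration $\tau$ with $F\ge1$ must have $Z(\tau-u)\ge g_x(u)$. Taking expectations,
$$g(u)\le\beta(\tau-u)\qquad(0\le u\le1/I_*).\tag{15}$$
This shows that $1/D(\beta)$ is at least the maximum in (8).

Conversely, put $\phi(u)=\int_0^u\max(1,|g'|/\beta)$. Since $|g'|$ is nondecreasing, $\tau:=\phi(1/I_*)$ equals that maximum. Define
$$Z(\tau-\phi(u))=g_x(u).$$
This path starts at $0$. Its speed is $|g_x'|/\phi'\le1$, and its mean speed is $|g'|/\phi'\le\beta$. As $\phi(u)\ge u$, it satisfies $F\ge1$ throughout.

**The critical size.** By concavity, $D(\beta)=I_*$ if and only if $\beta$ is at least the absolute left slope of $g$ at $1/I_*$. If $\lambda_u$ attains $g_x(u)$, then
$$\frac{1-uI_*}{G_{\lambda_u}(x)}\le g_x(u)\le\frac{1-uI_*}{G_{\lambda_*}(x)} .$$
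As $u\uparrow1/I_*$, we have $g_x(u)\to0$. This forces $I_{\lambda_u}\to I_*$, and hence $\lambda_u\to\lambda_*$. So the absolute left slope of $g_x$ is $I_*/G_{\lambda_*}(x)$. Dominated convergence gives the formula for $\beta_*$.

**Constant rates.** By the minimax theorem,
$$\min_{0\le t\le1}F_x(tz,1-t)=\max_\lambda\min\{zG_\lambda(x),I_\lambda\}.\tag{16}$$
A constant-rate schedule of value $v$ therefore satisfies
$$\int\frac{v\,d\mu(x)}{\max\{G_\lambda(x):I_\lambda\ge v\}}\le\beta .$$
Suppose such values approach $D:=D(\beta)<I_*$. By continuity, the inequality holds at $v=D$. Write $\{\lambda:I_\lambda\ge D\}=[\lambda_-,\lambda_+]\subset(0,1)$. The maximum in the denominator is attained at $\lambda_x=\lambda_-$ on the cluster of $a$, and at $\lambda_x=\lambda_+$ on the cluster of $b$. Therefore
$$g(u)\le\int\frac{1-uD}{G_{\lambda_x}(x)}\,d\mu(x)\le\beta\Big(\frac1D-u\Big).$$
At a maximizer $u$ in (8), both inequalities are equalities. So $\lambda_x$ attains $g_x(u)$ for almost every $x$, and
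$$\partial_\lambda\log G_\lambda(x)=\partial_\lambda\log(1-uI_\lambda)\quad\text{at }\lambda=\lambda_x .$$
On the cluster of $a$, the right side is constant. The left side is a strictly increasing function of $\mathrm{KL}(x,a)/\mathrm{KL}(x,b)$. By continuity, this ratio is constant on the support of the cluster. It vanishes exactly at $x=a$, so the cluster has a single type. The same argument applies to the cluster of $b$. This proves strict suboptimality whenever some cluster has more than one type.

**The symmetric case.** If $\mathcal X=\{q,\bar q\}$, then $g_x=g$ for both types. Condition (15) then says that $Z(t)=\beta t$ is optimal. Formula (9) follows from (16) and $G_\lambda(q)=(1-\lambda)\kappa$. ∎
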